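# Minimum Entropy of Coherent Kernel Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online kernel methods keep their models small by storing only a dictionary of well-separated inputs. The coherence criterion caps the kernel value between any two atoms, and thereby bounds the quadratic Rényi entropy of the dictionary from below. The known bound is attained only by very small dictionaries. In this paper, we find the sharp bound for inputs of dimension two and three, for every coherence threshold close enough to one. The least diverse dictionaries are crystals: the triangular lattice in the plane, and the hexagonal close packing in space. Equivalently, hard discs and hard spheres with a sufficiently long-range Gaussian attraction crystallize. We also prove a stability inequality and extend the results to the Laplacian kernel. The threshold above which they hold is not explicit.**

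***Index Terms*—Coherence, crystallization, kernel adaptive filters, Rényi entropy, sphere packing.**

## I. Introduction

Kernel models learned online must select a few representative inputs from a stream. Richard, Bermudez and Honeine [1] proposed to keep an input whenever its kernel values with the stored atoms are all at most a threshold $\mu_0$. They related this rule to the quadratic Rényi entropy $H_R$, a measure of diversity determined by the sum of the entries of the Gram matrix [2]. For $m$ Gaussian atoms of bandwidth $\beta_0$ in $\mathbb R^\ell$, they obtained

$$H_R\ge \frac{\ell}{2}\log(2\pi\beta_0^2)+\log\frac{m}{1+(m-1)\mu_0}.\tag{1}$$

Bounds of this type for other rules appear in [3]. Equality in (1) requires equidistant centers, hence $m\le \ell+1$. A volume argument shows that the denominator can be replaced by a constant independent of $m$. What is the best constant, and which dictionaries approach it?

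This is a crystallization problem, since the centers behave as hard spheres that attract each other through the kernel. Crystallization has been proved for sticky discs [4], for narrow potential wells in the plane [5], and in space with an additional three-body term [6]. In those works, nearest neighbors dominate the energy. As $\mu_0\to1$ the opposite occurs, and each atom interacts almost equally with a very large number of others. Such long-range forces have been studied through scaling limits [7]. In the closest work, Kubin and Ponsiglione [8] show that attractive Riesz tails force the optimal packing density in the limit, and suggest tail energy as a mechanism for crystallization. A limit of this kind cannot distinguish packings of equal density, and we know of no exact result in the long-range regime. Universal optimality [9] concerns a different problem, that of minimizing the Gaussian energy at fixed density.

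In this paper, we prove that for $\ell\in\{2,3\}$ and every fixed $\mu_0$ close enough to one,

$$\min H_R=\frac{\ell}{2}\log(2\pi\beta_0^2)+\log\frac{m}{\theta}+\Theta(m^{-1/\ell}).\tag{2}$$

Here $\theta$ is the row sum of the Gram matrix of the triangular lattice or of the hexagonal close packing. We borrow from [5] the strategy of making local defects pay for long-range errors, and from [10] the use of band-limited kernels on crystals. The main new step shows that the band-limited part of a wide kernel charges every defect, with no remainder proportional to $m$.

Section II recalls the geometry that we need. Section III proves a rigidity estimate and a density estimate. Section IV combines them into the sharp bound. Section V describes the extremal dictionaries and treats other kernels.

## II. Coherent Dictionaries and Close Packings

Throughout, $\ell\in\{2,3\}$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $\ell$. The closed ball with center $z$ and radius $r$ is $B(z,r)$.

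### A. The Entropy of a Dictionary

Let $\kappa(u,u')=\exp(-\|u-u'\|^2/2\beta_0^2)$. The condition $\kappa(u,u')\le\mu_0$ means that $\|u-u'\|\ge\delta=\beta_0\sqrt{2\log(1/\mu_0)}$. Dividing the centers by $\delta$ turns a $\mu_0$-coherent dictionary into a *packing*, that is, a set $X$ with mutual distances at least 1. Conversely, the coherence rule produces any finite packing when its points, scaled by $\delta$, are presented as inputs.

With $m=\#X$ and $\beta=\beta_0/\delta$, the entropy used in [1] is

$$H_R=\frac{\ell}{2}\log(2\pi\beta_0^2)-\log\frac{E(X)}{m^2},\qquad E(X)=\sum_{x,y\in X}e^{-\|x-y\|^2/2\beta^2}.\tag{3}$$

The summand equals $\mu_0^{\|x-y\|^2}$, and $\beta\to\infty$ as $\mu_0\to1$.

### B. Crystals

A *layer* is a congruent copy of the unit triangular lattice. For $\ell=2$, a *crystal* is a layer. For $\ell=3$, it is a doubly infinite stack of parallel layers at spacing $\sqrt{2/3}$, each lying over one of the two families of hollows of the preceding one. Two layers are *aligned* if one is a vertical translate of the other. Every second layer is aligned in the hexagonal close packing (hcp), and every third in the face-centered cubic lattice (fcc).

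A crystal has $\rho$ points per unit volume, and each point has $\tau$ neighbors at distance 1, where

$$(\rho,\tau)=(2/\sqrt3,\,6)\ \text{ for }\ell=2,\qquad (\rho,\tau)=(\sqrt2,\,12)\ \text{ for }\ell=3.$$

All other distances are at least $\sqrt2$, and every point of space is within $1/\sqrt2$ of the crystal. For $\ell=3$, the twelve neighbors of a point form either the fcc or the hcp *pattern*. A crystal tiles space by regular *cells*: triangles for $\ell=2$, tetrahedra and octahedra for $\ell=3$.

For a crystal $\Lambda$ and $x\in\Lambda$, let $\theta_\Lambda(x)=\sum_{y\in\Lambda}\mu_0^{\|x-y\|^2}$. Put

$$a=\sum_{i,j\in\mathbb Z}\mu_0^{\,i^2+ij+j^2},\qquad b=\sum_{i,j\in\mathbb Z}\mu_0^{\,i^2+ij+j^2+i+j+1/3}.$$

The row sums of the triangular lattice and of hcp are, respectively,

$$\theta=a\quad(\ell=2),\qquad \theta=a\sum_{n\text{ even}}\mu_0^{2n^2/3}+b\sum_{n\text{ odd}}\mu_0^{2n^2/3}\quad(\ell=3).\tag{4}$$

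The following facts are standard; see [11] for the comparison of stackings. We write $\hat h(\xi)=\int h(z)e^{-i\xi\cdot z}dz$.

*Proposition 1:* Let $\Lambda$ be a crystal.

1. If $h$ is a Schwartz function with $\hat h$ supported in $B(0,7)$, then $\sum_{y\in\Lambda}h(y-z)=\rho\int h$ for all $z$.
2. We have $\theta_\Lambda(x)\le\theta$ for all $x\in\Lambda$. For $\ell=3$, we have $\theta_\Lambda(x)\le\theta-\gamma$, with $\gamma=(a-b)(\mu_0^{8/3}-\mu_0^6)>0$, unless two points of $\Lambda$ are at distance $\sqrt{8/3}$ from $x$.

*Proof:* The nonzero frequencies of a layer have norm at least $4\pi/\sqrt3>7$. Those of the sequence of layer heights have modulus at least $2\pi\sqrt{3/2}>7$. Poisson summation, first within the layers and then across them, gives the first claim.

Poisson summation also gives $a>b$. The $n$th layer from $x$ contributes $a\mu_0^{2n^2/3}$ to $\theta_\Lambda(x)$ if it is aligned with the layer of $x$, and $b\mu_0^{2n^2/3}$ otherwise. Consecutive layers are never aligned, so the $j$th aligned layer on either side has $|n|\ge2j$. Hence $\theta_\Lambda(x)\le\theta$, with a loss of at least $\gamma$ if one of the layers $n=\pm2$ is not aligned. Each of these two layers contains a point at distance $\sqrt{8/3}$ from $x$ exactly when it is aligned, and no other layer contains such a point. ∎

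The same computation shows that hcp exceeds fcc by only $\exp(-(8\pi^2/3+o(1))\beta^2)$. No expansion in powers of $1/\beta$ can therefore identify the optimum.

### C. Two Results From Discrete Geometry

For a point $x$ of a packing $X$, let $r(x)$ be the distance to its $\tau$th nearest neighbor, with $r(x)=\infty$ if there is none. We define the *defect* of $x$ as

$$D(x)=\min\{1,\;r(x)-1\}.$$

A packing is *saturated* if no point can be added to it. We use two known results.

**(F1)** A nonempty packing with $D\equiv0$ is a crystal. This is elementary for $\ell=2$. For $\ell=3$ it is Fejes Tóth's contact conjecture, proved by Hales [12]; see also [13, Sec. 1.3].

**(F2)** For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. If a saturated periodic packing has period volume $V$ and $N$ points per period, of which $N_\varepsilon$ have defect above $\varepsilon$, then $N+c_\varepsilon N_\varepsilon\le\rho V$.

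For $\ell=3$, (F2) follows from the Hales–Ferguson local inequality and its equality case [14, Theorems 1.5–1.7]. In our units these state the following. Each point $x$ of a saturated packing has a *decomposition star*, which records the nearby points. The stars lie in a compact space, in which convergence entails convergence of the recorded points. A continuous function on this space equals the volume of the Voronoi cell of $x$ plus a correction $A(x)$, and the sum of $A$ over a ball of radius $r$ is bounded above by $O(r^2)$. This function is at least $1/\rho$, with equality only if the center has twelve neighbors at distance 1, in the fcc or hcp pattern.

By compactness, the function is at least $(1+c_\varepsilon)/\rho$ whenever $D(x)>\varepsilon$. Summing over large balls gives (F2). For $\ell=2$ the same argument applies with $A=0$, because a Voronoi cell has area at least $\sqrt3/2$, with equality only for the regular hexagon [15].

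## III. Measuring the Distance to a Crystal

### A. Regular Points

Two sets are *$\varepsilon$-close on a ball* if every point of either set in that ball is within $\varepsilon$ of the other set. Fix a sufficiently small $\varepsilon_0>0$. Call $y\in X$ *regular* if $X$ is $\varepsilon_0$-close to a crystal on $B(y,10)$.

Call a pair of points at distance less than $6/5$ a *bond*. Near a regular point, the bond graph is that of a crystal. The cells can be read off from this graph, so $X$ has its own slightly deformed cells, which tile $B(y,8)$ face to face. Three properties will be used.

**(R1)** There are constants $\varepsilon_1$ and $R_1$ such that $y$ is regular whenever $D\le\varepsilon_1$ on $X\cap B(y,R_1)$. Otherwise, a sequence of counterexamples centered at the origin would have a local limit with $D\equiv0$. That limit is a crystal by (F1), a contradiction.

**(R2)** If $y$ lies on the boundary of an open unit ball containing no point of $X$, then $y$ is not regular. Indeed, $1/\sqrt2+\varepsilon_0<1$.

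**(R3)** The longest bond at a regular point $y$ has length $1+D(y)$. A cell with edge lengths in $[1,1+s]$ is within $Cs$ of a regular cell. Its volume exceeds the regular volume by at least $c$ times the sum of its excess edge lengths.

To justify (R3), note that the edge lengths are smooth local coordinates for the shape of a cell. For the octahedron this follows from infinitesimal rigidity [16] and the count $12=3\cdot6-6$. At the regular cell, the partial derivatives of the volume are equal by symmetry and positive by homogeneity. They remain bounded below when $\varepsilon_0$ is small.

### B. A Rigidity Estimate

For a finite packing $X$ and a $C^1$ function $h$, define

$$k(z)=(1+\|z\|)^{-\ell-2},\qquad D^*(z)=\sum_{y\in X}D(y)\,k(z-y),$$

$$\|h\|_*=\sup_z\,(1+\|z\|)^{2\ell+5}\big(|h(z)|+\|\nabla h(z)\|\big).$$

Note that $\sum_{x\in X}D^*(x)\le C\sum_{x\in X}D(x)$. By (R1), $D^*(x)\ge c$ at every point $x\in X$ that is not regular.

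*Proposition 2:* To each point $x$ of a finite packing $X$ one can associate a crystal $\Lambda_x\ni x$ such that, for all $h$,

$$\Big|\sum_{y\in X}h(y-x)-\sum_{y\in\Lambda_x}h(y-x)\Big|\le C\,\|h\|_*\,D^*(x).\tag{5}$$

*Proof:* Let $t=D^*(x)$, which is positive because $X$ is finite. Put $R=(c_0/t)^{1/(\ell+4)}$, where $c_0$ is a small constant. If $R<100$, any crystal through $x$ satisfies (5). Assume $R\ge100$. We have

$$D(y)\le t\,(1+\|y-x\|)^{\ell+2}.\tag{6}$$

For small $c_0$, (R1) then shows that all points of $X\cap B(x,40R)$ are regular. By (R2) and connectedness, every point of $B(x,35R)$ is within distance 1 of $X$. This ball is therefore tiled by cells.

*Straightening the cells.* Identify each cell with a regular cell by the piecewise affine map obtained by coning its facets from its barycenter. Near a regular point, these maps assemble into a chart onto part of the tiling of a crystal. They thus define a locally Euclidean metric on $B(x,35R)$. Since the ball is simply connected, there is an orientation-preserving developing map $\phi$ into $\mathbb R^\ell$, which sends cells to regular cells.

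By (R3), on a cell whose vertices have defects at most $s$, the derivative of $\phi$ is within $Cs$ of a single rotation. For two such cells with a common facet, the derivatives agree along that facet, so the two rotations differ by at most $Cs$. Normalize $\phi$ so that $\phi(x)=x$ and the rotation of one cell at $x$ is the identity.

A generic segment of length $r$ starting near $x$ crosses $O(1+r)$ cells, through their facets. By (6), the derivative of $\phi$ along it is within $Ct(1+r)^{\ell+3}$ of the identity. Integrating gives

$$\|\phi(y)-y\|\le Ct\,(1+\|y-x\|)^{\ell+4}\le Cc_0\le 1/100.\tag{7}$$

Hence $Y=\phi(X\cap B(x,35R))$ is a packing. Each of its points in $B(x,30R)$ has exactly the neighbors and cells of a crystal point.

*Recognizing the crystal.* We localize the classical layering argument of [13, Sec. 1.3]. Suppose first that $\ell=2$, or that all points of $Y\cap B(x,2R)$ have the fcc pattern. The pattern at such a point consists of the shortest vectors of the lattice generated by the edges of any simplex cell at that point. Bonded points share such a cell. Thus $Y$ contains the part of a lattice crystal that lies in $B(x,R+2)$.

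Otherwise, some $y_0\in Y\cap B(x,2R)$ has the hcp pattern. Let $\Pi$ be its equatorial plane. Around each of the six edges at $y_0$ in $\Pi$, two tetrahedra share a facet, and that facet lies in $\Pi$. This occurs at no other edge of either pattern. The six neighbors of $y_0$ in $\Pi$ therefore have the hcp pattern with the same equatorial plane. By induction, $Y$ contains a disc of a layer, with center $y_0$ and radius $20R$.

If a point has its six neighbors within a layer, then in either pattern it has three more in alternate hollows above, and three in alternate hollows below. Adjacent points of the layer must use the same family of hollows above, since adjacent hollows are less than 1 apart. The same holds below. A disc of radius $r$ in one layer thus forces a disc of radius $r-2$ in each adjacent layer. At most $4R$ steps in each direction cover $B(x,R+2)$, and we continue the stacking arbitrarily beyond it.

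In both cases we obtain a crystal $\Lambda_x$ with $\Lambda_x\cap B(x,R+2)\subset Y$. No point can be added to a crystal, so $Y$ and $\Lambda_x$ agree on $B(x,R+1)$.

*Comparing the sums.* Match $y\in X\cap B(x,R)$ with $\phi(y)\in\Lambda_x$. By (7), the matched terms in (5) differ in total by at most

$$C\|h\|_*\,t\sum_{y\in X}(1+\|y-x\|)^{-\ell-1}\le C\|h\|_*\,t.$$

The unmatched points lie outside $B(x,R-1)$. They contribute at most $C\|h\|_*R^{-\ell-5}\le C\|h\|_*t$. ∎

### C. A Density Estimate

For $f\ge0$, write $f^\sharp(z)=\sup_{B(z,2)}f$.

*Proposition 3:* There is $c_1>0$ such that, for every finite packing $X$ and every continuous $f\ge0$,

$$\sum_{x\in X}f(x)\big(1+c_1D(x)\big)\le\rho\int f^\sharp.\tag{8}$$

*Proof:* We first show that every periodic packing satisfies

$$N+c_1\sum D\le\rho V,\tag{9}$$

where the sum is over one period. Adding a point together with its translates raises $N$ by one and lowers $\sum D$ by at most $C$. For small $c_1$, we may therefore assume that the packing is saturated. By (R1) and (F2), the number $N'$ of points per period that are not regular is at most $C(\rho V-N)$.

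Give each regular point $y$ the sum, over its cells, of the volume of the cell divided by its number of vertices. In a crystal this share is $1/\rho$. By (R3), it is here at least $1/\rho+cD(y)$. Distinct cells do not overlap, so the shares add up to at most $V$. Consequently

$$c\sum_{y\text{ regular}}D(y)\le\rho V-N+N'.$$

Since $D\le1$ at the other points, (9) follows.

Now let $S$ be a finite packing, with defects $D_S$. Take a translate of a lattice crystal, delete its points in $S+B(0,2)$, and insert $S$. Repeat this modification with a large period. The points of $S$ keep their defects. On average over translates, the number of deleted points per period is $\rho\operatorname{vol}(S+B(0,2))$. Applying (9) to a translate that does not exceed this average gives

$$\#S+c_1\sum_{x\in S}D_S(x)\le\rho\operatorname{vol}\big(S+B(0,2)\big).$$

Take $S=\{x\in X:f(x)>s\}$. Then $D_S\ge D$ on $S$, and $S+B(0,2)\subset\{f^\sharp>s\}$. Integration over $s>0$ gives (8). ∎

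Estimate (8) loses a term of the order of $\int\|\nabla f\|$. We shall apply it to a weight that is built from the packing and varies only where the local density is visibly too low.

## IV. The Sharp Entropy Bound

### A. Splitting the Kernel

Let $G$ and $g$ be the centered Gaussian densities with covariances $\beta^2I$ and $\beta^2I/2$, so that $G=g*g$. Fix real radial Schwartz functions $v$ and $w$ such that:

- $\hat v=1$ on $B(0,2)$ and $\hat v=0$ outside $B(0,3)$;
- $\hat w=1$ on $B(0,6)$ and $\hat w=0$ outside $B(0,7)$.

Define

$$g_0=\frac{(v*\sqrt g)^2}{\int(v*\sqrt g)^2},\qquad G_0=g_0*g_0,\qquad G_1=G-G_0.$$

Then $g_0$ is an even probability density with $\hat g_0$ supported in $B(0,6)$. In particular, $w*g_0=g_0$.

The Fourier transform of $\sqrt g$ is proportional to $e^{-\beta^2\|\xi\|^2/2}$. Each Schwartz seminorm of $\sqrt g-v*\sqrt g$ is therefore at most a polynomial in $\beta$ times $e^{-2\beta^2}$, while those of $\sqrt g$ grow polynomially. Hence, for large $\beta$,

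$$\|g_0-g\|_*+\|G_1\|_*\le Ce^{-\beta^2}.\tag{10}$$

The following bounds hold for $g$ by scaling, and carry over to $g_0$ by (10):

$$\int g_0^\sharp\le1+\frac C\beta,\qquad \int\|\nabla g_0\|^\sharp\le\frac C\beta.\tag{11}$$

### B. The Band-Limited Part

By Proposition 1, $G_0$ has row sum $\rho$ on every crystal. We now show that any departure from a crystal lowers its total.

*Proposition 4:* For all sufficiently large $\beta$ and every packing $X$ of $m$ points,

$$\sum_{x,y\in X}G_0(x-y)\le\rho m-c\sum_{x\in X}D(x).\tag{12}$$

*Proof:* Let $U(z)=\sum_{x\in X}g_0(z-x)\ge0$. Then $\int U=m$, and the left side of (12) is $\int U^2$. We must prove that $\int U(\rho-U)\ge c\sum D$.

*Upper bounds on $U$.* Proposition 3 and (11) give

$$U\le\rho+C/\beta,\qquad\|\nabla U\|\le C/\beta.\tag{13}$$

We also need a bound that is exact in the absence of defects. Put $W(z)=\sum_{y\in X}w(z-y)$. We claim that $W\le\rho+CD^*$. Let $x$ be a point of $X$ nearest to $z$.

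If $\|z-x\|\le1$, Propositions 1 and 2 give $|W(z)-\rho|\le CD^*(x)\le CD^*(z)$.

If $\|z-x\|>1$, then $x$ is not regular by (R2). Hence $D^*(z)\ge k(z-x)D^*(x)\ge c\,k(z-x)$. Moreover $|W(z)|\le Ck(z-x)$, because $w$ decays rapidly and no point of $X$ is closer to $z$ than $x$ is.

This proves the claim. Since $U=W*g_0$ and $g_0\ge0$, we obtain

$$U-\rho\le C\,(D^**g_0).\tag{14}$$

*The weight.* Let $\eta\in(0,1/4)$ be a constant to be chosen; the constants $C$ below do not depend on it. Take $\beta$ so large that $U\le\rho+\eta$. Let $F$ equal 0 on $[0,\rho-2\eta]$, equal 1 on $[\rho-\eta,\infty)$, and be affine in between. Set

$$\chi=F(U),\qquad f=\chi*g_0,\qquad P=\sum_{x\in X}f(x)D(x),\qquad Q=\int_{\{U\le\rho-\eta\}}U.$$

The function $\chi$ is Lipschitz and compactly supported, and $0\le f\le1$. We have $Q\ge\int(1-\chi)U=\sum_x(1-f(x))$, so

$$P+Q\ge\sum_{x\in X}D(x).\tag{15}$$

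The gradient of $\chi$ vanishes outside $\{\rho-2\eta\le U\le\rho-\eta\}$, where $U\ge1/2$. By (13),

$$J:=\int\|\nabla\chi\|\le\frac{C}{\eta\beta}\,Q.\tag{16}$$

*Two estimates involving $P$.* We have $f^\sharp-f\le2\,\|\nabla\chi\|*g_0^\sharp$, hence $\int(f^\sharp-f)\le CJ$. Proposition 3 therefore gives

$$\int\chi\,(\rho-U)=\rho\int f-\sum_{x\in X}f(x)\ge c_1P-CJ.\tag{17}$$

Next, $\chi=1$ wherever $U>\rho$. By (14),

$$\int(U-\rho)_+\le C\int fD^*=C\sum_{y\in X}D(y)\int k(z)f(y+z)\,dz.$$

Since $\|\nabla f\|\le\|\nabla\chi\|*g_0$, we have $\sum_{y\in X}|f(y+z)-f(y)|\le\|z\|\,J\sup U$. As $k$ has a finite first moment, it follows that

$$\int(U-\rho)_+\le C_2P+CJ,\tag{18}$$

where $C_2$ is independent of $\eta$ and $\beta$.

*Combining the estimates.* For $0\le s\le\rho+\eta$,

$$s(\rho-s)\ge(\rho-3\eta)F(s)(\rho-s)+\frac{\eta^2}{\rho}\,s\,\mathbf 1_{\{s\le\rho-\eta\}}-4\eta\,(s-\rho)_+.\tag{19}$$

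Indeed, for $s\le\rho-2\eta$ the left side is at least $2\eta s$. For $\rho-2\eta\le s\le\rho-\eta$ we have $(s-\rho+3\eta)(\rho-s)\ge\eta^2$. For $\rho-\eta<s\le\rho$ we use $s\ge\rho-3\eta$. For $s>\rho$ the right side equals $(\rho+\eta)(\rho-s)$.

Set $s=U(z)$ in (19), integrate, and use (16)–(18). This yields

$$\int U(\rho-U)\ge\big[(\rho-3\eta)c_1-4\eta C_2\big]P+\Big[\frac{\eta^2}{\rho}-\frac{C}{\eta\beta}\Big]Q.$$

Fix $\eta$ so small that the first bracket is positive. For all large $\beta$, the second is at least $\eta^2/2\rho$. Inequality (15) completes the proof. ∎

### C. The Main Result

*Proposition 5:* Let $\ell\in\{2,3\}$. There is $\mu_*<1$ such that, for all $\mu_0\in[\mu_*,1)$ and every packing $X$ of any size $m$,

$$m\theta-E(X)\ \ge\ c\,\beta^\ell\sum_{x\in X}D(x)+\sum_{x\in X}\big(\theta-\theta_{\Lambda_x}(x)\big)\ \ge\ 0.\tag{20}$$

In particular, every $\mu_0$-coherent Gaussian dictionary of $m$ atoms satisfies

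$$H_R\ge\frac\ell2\log(2\pi\beta_0^2)+\log\frac m\theta.\tag{21}$$

The constant $\theta$ is the best possible. More precisely, (2) holds with implied constants depending on $\mu_0$.

*Proof:* Put $Z=(2\pi\beta^2)^{\ell/2}$, so that $E(X)=Z\sum_{x,y}G(x-y)$. By Proposition 1,

$$\sum_{y\in\Lambda_x}G_1(y-x)=\frac{\theta_{\Lambda_x}(x)}{Z}-\rho.$$

Apply Proposition 2 with $h=G_1$, use (10), and sum over $x$. This gives

$$\sum_{x,y\in X}G_1(y-x)\le\frac1Z\sum_{x\in X}\theta_{\Lambda_x}(x)-\rho m+Ce^{-\beta^2}\sum_{x\in X}D(x).$$

Add (12). The terms $\rho m$ cancel, and for large $\beta$ the exponentially small term is absorbed. This is the first inequality in (20). The second follows from Proposition 1, and (21) follows from (3).

For sharpness, take the $m$ points of the triangular lattice, or of hcp, nearest to the origin. The interactions across the boundary of this set total $O(m^{1-1/\ell})$, so $E(X)\ge m\theta-O(m^{1-1/\ell})$.

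Conversely, for any packing of $m$ points, the set $X+B(0,1)$ has volume at least $cm$. By (R2), its boundary is covered by unit spheres centered at points that are not regular. By (R1), there are at most $C\sum D$ such points. The isoperimetric inequality gives $\sum D\ge c\,m^{1-1/\ell}$. Thus the minimum of $m\theta-E(X)$ is of order exactly $m^{1-1/\ell}$, which proves (2). ∎

Proposition 1 and (10) also give

$$\theta=\rho\Big(\frac{\pi}{\log(1/\mu_0)}\Big)^{\ell/2}\big(1+O(e^{-\beta^2})\big).$$

The right side of (21) is therefore $\log(m\delta^\ell/\rho)$ up to an exponentially small correction. This is the logarithm of the volume of $m$ close-packed atoms.

## V. Extremal Dictionaries and Other Kernels

### A. Structure of the Extremal Dictionaries

Inequality (20) separates two costs. The first is large and forces close packing. The second is exponentially small and selects the stacking.

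*Proposition 6:* Fix $\mu_0\in[\mu_*,1)$, $R\ge1$ and $0<\varepsilon<1/100$. There is a constant $K$ such that, for every packing $X$ of $m$ points, all but at most $K(m\theta-E(X))$ points $x\in X$ have the following property. On $B(x,R)$, the set $X$ is $\varepsilon$-close to a triangular lattice if $\ell=2$, and to a copy of hcp if $\ell=3$. In a dictionary of minimum entropy, there are only $O(m^{1-1/\ell})$ exceptions.

*Proof:* Applying (5) to bump functions yields $t_0>0$ such that $X$ and $\Lambda_y$ are $\varepsilon$-close on $B(y,R+5)$ whenever $D^*(y)\le t_0$.

Discard $x$ if some $y\in X\cap B(x,R+2)$ has $D^*(y)>t_0$ or, when $\ell=3$, has $\theta_{\Lambda_y}(y)\le\theta-\gamma$. By (20), at most $K(m\theta-E(X))$ points are discarded. For $\ell=2$ this completes the proof.

Let $\ell=3$ and suppose that $x$ is kept. Every point of $\Lambda_x\cap B(x,R+1)$ is within $\varepsilon$ of some $y\in X\cap B(x,R+2)$. By Proposition 1, $y$ has two points of $\Lambda_y$ at distance $\sqrt{8/3}$. The original point therefore has two points of $\Lambda_x$ at distances within $3\varepsilon$ of $\sqrt{8/3}$.

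Squared distances in a crystal are multiples of $1/3$, so these distances are exactly $\sqrt{8/3}$. Every layer of $\Lambda_x$ whose plane meets $B(x,R)$ is thus aligned with both of its second neighbors. Hence $\Lambda_x$ agrees with a copy of hcp on $B(x,R+1)$. ∎

### B. The Laplacian Kernel and Other Mixtures

Consider a kernel

$$\kappa(u,u')=\int_0^\infty e^{-\|u-u'\|^2/2s^2}\,d\nu(s),\qquad\int_0^\infty s^\ell\,d\nu(s)<\infty,\tag{22}$$

where $\nu$ is a probability measure on $(0,\infty)$. This class contains the Laplacian kernel used in [1] and the Matérn kernels. The coherence condition again amounts to a minimum distance $\delta$, which tends to zero as $\mu_0\to1$. Let $\theta_\kappa$ be the row sum of $\kappa$ on the triangular lattice, or on hcp, with nearest-neighbor distance $\delta$.

*Proposition 7:* For every kernel (22) and all $\mu_0$ sufficiently close to one, the entries of the Gram matrix of a $\mu_0$-coherent dictionary of $m$ atoms sum to at most $m\theta_\kappa$. The constant is the best possible, and the first assertion of Proposition 6 holds for $\kappa$.

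*Proof:* After rescaling, the Gaussians in (22) have widths $\beta=s/\delta$. Let $\beta_*$ be the width corresponding to $\mu_*$. For $\beta\ge\beta_*$ we have (20).

For $\beta<\beta_*$, multiply the Gaussian by a fixed smooth function that vanishes on $B(0,1/2)$ and equals 1 for $\|z\|\ge1$. The product has norm $\|\cdot\|_*$ at most $C$, uniformly in $\beta$. This modification removes only the diagonal term from both sums in (5). Therefore

$$m\theta-E(X)\ge-C\sum_{x\in X}D(x)+\sum_{x\in X}\big(\theta-\theta_{\Lambda_x}(x)\big).$$

The crystals $\Lambda_x$ do not depend on $\beta$, so we may integrate these inequalities against $\nu$. The resulting coefficient of $\sum D$ is at least

$$c\beta_*^\ell\,\nu\big([\delta\beta_*,\infty)\big)-C\,\nu\big((0,\delta\beta_*)\big),$$

which is positive for small $\delta$. This gives the analogue of (20), from which the bound and the structural statement follow as before. Large pieces of the crystal show that $\theta_\kappa$ cannot be lowered. ∎

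## VI. Conclusion

We have determined the least entropy allowed by the coherence rule in dimensions two and three, for thresholds close to one. The sharp bound replaces $1+(m-1)\mu_0$ in (1) by the row sum of the triangular lattice or of the hexagonal close packing. Dictionaries that nearly attain it have that local structure at all but a small fraction of their atoms. In physical terms, a sufficiently long-range attraction makes hard discs and hard spheres crystallize, and in three dimensions it selects hcp over every other packing.

Two limitations remain. The threshold $\mu_*$ comes from compactness arguments, so we do not claim that it covers the values $0.3$ and $0.5$ used in the experiments of [1]. Whether (21) holds for every $\mu_0\in(0,1)$ is open. Also, our bound controls the average row sum of the Gram matrix. The sharp bounds on its largest eigenvalue and on the Babel function are not settled here.
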